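**Research Article**

Claude

*Autonomous unpublished manuscript*

# Strong Convergence Theorems for Nonexpansive Mappings, Generalized Mixed Equilibrium Problems and Variational Inequalities That Need Not Have a Common Solution

We study countably many nonexpansive fixed point problems, monotone generalized mixed equilibrium problems and variational inequalities with inverse-strongly monotone operators in a real Hilbert space. No common solution is assumed.

When the problems are weighted, an explicit scheme converges strongly to the nearest point of least weighted residual if that minimum is attained, and is unbounded otherwise. In the first case, the residual is within $O(1/N)$ of the least one after $N$ evaluations of the weighted mapping, and this order is optimal.

When the problems are ordered by priority, a second scheme converges strongly to the nearest lexicographic solution, if one exists, provided that the first conflicting problem (if any) satisfies a rotundity condition. This condition is also necessary for methods that inspect finitely many constraints per step or depend continuously on the constraint mapping.

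For a consistent system, both schemes converge to the nearest common solution.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection. We call $T:K\to K$ *nonexpansive* when it is 1-Lipschitz, and write $F(T)$ for its fixed point set. An operator $A:K\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, when $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $K$.

For $X\subset K$, a bifunction $\Theta:K\times K\to\mathbb R$ and a function $\varphi:K\to\mathbb R\cup\{+\infty\}$, put

$$\mathrm{VI}(X,A)=\{x\in X:\langle Ax,y-x\rangle\ge0\ \ \forall y\in X\},\tag{1.1}$$

$$\mathrm{GMEP}(\Theta,A,\varphi)=\{x\in\operatorname{dom}\varphi:\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0\ \ \forall y\in K\}.\tag{1.2}$$

These are the solution sets of a variational inequality and of a generalized mixed equilibrium problem. The usual conditions (A1)–(A4) on $\Theta$ and the resolvent $T_r^{(\Theta,\varphi)}$ are recalled in Section 2.

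The basic strongly convergent process for a nonexpansive mapping $W$ is that of Halpern [1]. We use it in the form

$$y_0=x_0,\qquad y_l=\frac1{l+1}x_0+\frac l{l+1}Wy_{l-1},\quad l\ge1.\tag{1.3}$$

**Theorem 1.1** (Wittmann [2]). *If $W:H\to H$ is nonexpansive and has a fixed point, then (1.3) converges strongly to $P_{F(W)}x_0$.*

Shehu combined the Halpern-type hybrid step of Martinez-Yanes and Xu [3] with the shrinking sets of Takahashi, Takeuchi and Kubota [4], and obtained the following result.

**Theorem 1.2** (Shehu [5]). *For $m=1,2$, let $\Theta_m$ satisfy (A1)–(A4) and let $\varphi_m$ be proper, convex and lower semicontinuous. Assume that $K$ is bounded or that the coercivity condition (B1) of [5] holds. Let $A,B,D$ be inverse-strongly monotone with constants $\alpha,\beta,\gamma$, and let $T_i:K\to K$ be nonexpansive. Suppose that*

$$\Omega:=\bigcap_{i\ge1}F(T_i)\cap\mathrm{GMEP}(\Theta_1,A,\varphi_1)\cap\mathrm{GMEP}(\Theta_2,B,\varphi_2)\cap\mathrm{VI}(K,D)\ne\emptyset.$$

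*Starting from $x_1=x_0\in K$ and $C_1=K$, let*

$$\begin{gathered}
z_n=T_{r_n}^{(\Theta_1,\varphi_1)}(x_n-r_nAx_n),\qquad u_n=T_{\lambda_n}^{(\Theta_2,\varphi_2)}(z_n-\lambda_nBz_n),\\
y_{n,i}=\alpha_{n,i}x_0+(1-\alpha_{n,i})T_iP_K(u_n-s_nDu_n),\\
C_{n+1}=\{z\in C_n:\|y_{n,i}-z\|^2\le\|x_n-z\|^2+\alpha_{n,i}(\|x_0\|^2+2\langle x_n-x_0,z\rangle)\ \ \forall i\},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{gathered}\tag{1.4}$$

*If $r_n,\lambda_n,s_n$ stay in compact subsets of $(0,2\alpha),(0,2\beta),(0,2\gamma)$, and $\alpha_{n,i}\in(0,1)$ tends to $0$ for each $i$, then $x_n\to P_\Omega x_0$.*

Later hybrid schemes treat countably many problems of each kind in Banach spaces; see Uba [6]. They keep the hypothesis $\Omega\neq\emptyset$, which is hard to verify for an overdetermined system. Without it, hybrid methods can break down or run to infinity, as in the alternative of Bauschke and Combettes [7].

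For instance, take $K=\mathbb R$, $x_0=0$ and zero equilibrium and variational data in (1.4). If $T_1\equiv1$ and $T_2\equiv-1$, then $C_2=\emptyset$. If $T_ix=x+1$ for all $i$, then $x_n\to\infty$, although $x_0$ already has the least possible residual.

There are two established substitutes for a common solution. The first is to average the mappings into one mapping $U$. If $U$ has a fixed point, Halpern's process applies; see Combettes [8]. If it has none, one looks for a point of minimal displacement, as in the normal problem of Bauschke, Hare and Moursi [9].

**Theorem 1.3** (Pazy [10]). *If $U:H\to H$ is nonexpansive, then the closure of the range of $I-U$ is convex. Its element $v$ of least norm satisfies $(x-U^nx)/n\to v$ for every $x$.*

Park and Ryu [11] found optimal-order rates for estimating $v$ from the usual iterations, which diverge when $v\ne0$. Moursi [12] studied the normal problem of the forward-backward operator. Bauschke and Moursi [13] proved weak convergence of Douglas–Rachford shadows for a class of inconsistent minimization problems. We know of no earlier scheme that converges strongly to the nearest point of minimal displacement of a general nonexpansive mapping without being given $v$.

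The second substitute is to solve each problem over the solution set of the preceding ones. For finitely many levels, see Cabot [14], Maingé and Moudafi [15], and Marino and Xu [16]. Convergence theorems in this setting typically need an additional hypothesis, such as an error bound for the constraints of higher priority.

In this paper we remove the hypothesis $\Omega\ne\emptyset$ from Theorem 1.2 in both ways.

- **Weights.** With no solvability assumption, our scheme converges strongly to the nearest least-residual point exactly when such a point exists. The residual then converges with optimal order (Theorem 3.1). The strong convergence can also be obtained with shrinking sets (Theorem 3.4).
- **Priorities.** For countably many levels, our scheme converges strongly to the nearest lexicographic solution when one exists, provided that the first conflicting level, if any, has a property (R) (Theorem 3.5). No error bound is used.
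- **Necessity.** For methods that inspect finitely many constraints per step, or depend continuously on the constraint mapping, (R) cannot be weakened (Theorem 3.6).

When $\Omega\neq\emptyset$, every one of these schemes has the limit $P_\Omega x_0$ of Theorem 1.2. They differ from (1.4), as the examples above require.

## 2. Preliminaries

If $C$ is nonempty, closed and convex, $x\in H$ and $z\in C$, then

$$\langle x-P_Cx,z-P_Cx\rangle\le0,\qquad\|z-P_Cx\|^2\le\|z-x\|^2-\|x-P_Cx\|^2.\tag{2.1}$$

If $S$ is nonexpansive and $M=I-S$, then $M$ is 2-Lipschitz and

$$\langle Mx-My,x-y\rangle\ge\tfrac12\|Mx-My\|^2.\tag{2.2}$$

We use three standard facts [17, 18].

- **Demiclosedness.** If $x_n\rightharpoonup z$ and $Mx_n\to0$, then $Mz=0$.
- **Minty's lemma.** If $X\subset K$ is closed and convex, $z\in X$, and $\langle Mq,z-q\rangle\le0$ for all $q\in X$, then $z\in\mathrm{VI}(X,M)$.
- **A scalar lemma.** If $e_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $e_{n+1}\le(1-\alpha_n)e_n+o(\alpha_n)$, then $e_n\to0$.

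Our conditions on a bifunction are the following, for all $x,y,z\in K$:

(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$;

(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

The next lemma follows the classical existence argument for equilibrium problems [19]. We give the proof to show that neither boundedness nor coercivity is needed.

**Lemma 2.1.** *Let $\Theta$ satisfy (A1)–(A4), and let $\varphi$ be proper, convex and lower semicontinuous. For $r>0$ and $x\in H$ there is exactly one $u=T_r^{(\Theta,\varphi)}x\in\operatorname{dom}\varphi$ such that*

$$\Theta(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle u-x,y-u\rangle\ge0\quad\forall y\in K.\tag{2.3}$$

*The resolvent $T_r^{(\Theta,\varphi)}$ is nonexpansive. If $A$ is $\alpha$-inverse-strongly monotone and $0<r\le2\alpha$, then $T_r^{(\Theta,\varphi)}(I-rA)$ is a nonexpansive self-mapping of $K$ with fixed point set $\mathrm{GMEP}(\Theta,A,\varphi)$.*

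*Proof.* Put $\psi=\varphi+\|\cdot-x\|^2/(2r)$. For $y\in\operatorname{dom}\varphi$, let
$$G(y)=\{u\in K:\Theta(y,u)+\psi(u)\le\psi(y)\}.$$
This set is closed and convex. It is bounded because $\Theta(y,\cdot)+\varphi$ has a continuous affine minorant. Hence it is weakly compact.

Suppose that a convex combination $u$ of $y_1,\dots,y_m\in\operatorname{dom}\varphi$ lies in none of the sets $G(y_i)$. By (A2), $\Theta(u,y_i)+\psi(y_i)<\psi(u)$ for all $i$. Convexity and (A1) then give $\psi(u)<\psi(u)$, which is impossible. Fan's KKM lemma [20] therefore provides a point $u$ in all the sets $G(y)$.

For $y\in\operatorname{dom}\varphi$ and $y_t=u+t(y-u)$, $0<t<1$, we have
$$0=\Theta(y_t,y_t)\le t\,\Theta(y_t,y)+(1-t)\bigl(\psi(y_t)-\psi(u)\bigr).$$
Divide by $t$, use the convexity of $\varphi$, and let $t\downarrow0$. By (A3), we obtain (2.3).

If $u,u'$ correspond to $x,x'$, adding their inequalities gives $\|u-u'\|^2\le\langle x-x',u-u'\rangle$. This proves uniqueness and nonexpansiveness. Expanding the square shows that $I-rA$ is nonexpansive. The fixed point set is read off from (2.3). □

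A variational inequality on $K$ is the case $\Theta=0$, $\varphi=0$. Thus any countable collection of the problems in Theorem 1.2 is described by a sequence of nonexpansive mappings $S_j:K\to K$, which we call a *system*. Finite lists are completed with identity mappings. We write

$$M_j=I-S_j,\qquad\Omega=\bigcap_{j\ge1}F(S_j).$$

Fix $x_0\in K$ and weights $w_j>0$ such that

$$\sum_jw_j\le1,\qquad\sum_jw_j\|M_jx_0\|<\infty.\tag{2.4}$$

The choice $w_j=2^{-j}/(1+\|M_jx_0\|)$ is always admissible. Define

$$M=\sum_jw_jM_j,\qquad U=(I-M)P_K,\qquad Z=\operatorname*{argmin}_{x\in K}\|Mx\|.$$

The series converges absolutely, since $\|M_jx\|\le\|M_jx_0\|+2\|x-x_0\|$. The mapping $I-M$ is a pointwise limit of convex combinations of $I,S_1,S_2,\dots$, so $U:H\to K$ is nonexpansive.

We call the elements of $Z$ *least-residual points*. Let $v$ be the vector of Theorem 1.3, and put
$$\eta(q)=\bigl(\|Mq\|^2-\|v\|^2\bigr)^{1/2},\qquad q\in K.$$
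Part (c) below is a quantitative form of Pazy's theorem; compare [11].

**Lemma 2.2.**

(a) *We have $\|MP_Kx\|\le\|x-Ux\|$ for $x\in H$, and $\inf_K\eta=0$. Moreover $Z=F(U+v)$, so $Z$ is closed and convex.*

(b) *Each $M_j$ is constant on $Z$. If $\Omega\ne\emptyset$, then $v=0$ and $Z=\Omega$.*

(c) *For $x\in H$, $q\in K$ and $m\ge1$,*
$$\Bigl\|\frac{x-U^mx}m-v\Bigr\|\le\frac{2\|x-q\|}m+\eta(q).$$

*Proof.* Write $x-Ux=(x-P_Kx)+MP_Kx$. Since $Ux\in K$, (2.1) gives
$$\|x-Ux\|^2\ge\|x-P_Kx\|^2+\|MP_Kx\|^2.$$
Hence $\inf_K\|M\cdot\|=\|v\|$, and $Z$ is the set of minimizers of $\|x-Ux\|$ on $H$. Applying (2.1) to the closure of the range of $I-U$ gives

$$\|x-Ux-v\|^2\le\|x-Ux\|^2-\|v\|^2.\tag{2.5}$$

So the minimizers are exactly the points with $x-Ux=v$. This proves (a).

By (2.2),
$$\langle Mx-My,x-y\rangle\ge\tfrac12\sum_jw_j\|M_jx-M_jy\|^2.$$
Since $M=v$ on $Z$, each $M_j$ is constant there. If $\Omega\ne\emptyset$, then $v=0$ and $\Omega\subset Z$, so these constants vanish. This proves (b).

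Nonexpansiveness and (2.5) give $\|U^lq-U^{l+1}q-v\|\le\eta(q)$ for every $l\ge0$. Average over $0\le l<m$ and use the fact that $I-U^m$ is 2-Lipschitz. This proves (c). □

The next lemma does not require a fixed point. Part (c) is the inequality behind Lieder's rate for Halpern's process [21]; see also [22].

**Lemma 2.3.** *Let $W:H\to H$ be nonexpansive, let $\{y_l\}$ be given by (1.3), and let $m\ge1$.*

(a) *$\|y_m-q\|\le\|x_0-q\|+\frac m2\|q-Wq\|$ for every $q\in H$.*

(b) *If $c\in H$ and $\{y'_l\}$ is generated by $W+c$, then $\|y_m-y_m'\|\le\frac m2\|c\|$.*

(c) *$\|y_m-Wy_m\|\le\frac2m\|y_m-x_0\|$.*

*Proof.* Parts (a) and (b) follow by summing, respectively,
$$(l+1)\|y_l-q\|\le\|x_0-q\|+l\|y_{l-1}-q\|+l\|q-Wq\|,$$
$$(l+1)\|y_l-y'_l\|\le l\|y_{l-1}-y'_{l-1}\|+l\|c\|.$$

For (c), translate so that $x_0=0$. Put $a_l=y_l-Wy_l$ and $E_l=\frac l2\|a_l\|^2+\langle a_l,y_l\rangle$. We have
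$$y_{l+1}-y_l=-\frac{y_{l+1}}{l+1}-a_l=-\frac{y_l+(l+1)a_l}{l+2}.$$
In (2.2), pair the first expression with $a_{l+1}$ and the second with $a_l$. This gives $E_{l+1}/(l+1)\le E_l/(l+2)$. Since $E_0=0$, we get $E_m\le0$, and (c) follows. □

## 3. Main Results

If $v$ were known, we could apply Theorem 1.1 to $U+v$. Over $m$ Halpern steps, however, Lemma 2.3(b) allows an error in $v$ to be magnified by $m/2$, while $m$ Picard steps from a fixed starting point only guarantee an error $O(1/m)$. We therefore restart the Picard orbit at the current iterate, so that the two approximations improve each other.

**Theorem 3.1.** *Let $\{S_j\}$ be any system with weights satisfying (2.4). Put $x_1=x_0$. For $n\ge1$, let $m_n=2^n$ and*

$$\begin{gathered}
v_n=\frac{x_n-U^{2m_n}x_n}{2m_n},\qquad y_{n,0}=x_0,\\
y_{n,l}=\frac1{l+1}x_0+\frac l{l+1}\bigl(Uy_{n,l-1}+v_n\bigr),\quad1\le l\le m_n,\\
x_{n+1}=y_{n,m_n}.
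\end{gathered}\tag{3.1}$$

(i) *In all cases, $v_n\to v$ and $x_n-Ux_n\to v$. More precisely, for every $q\in K$,*

$$\|v_n-v\|\le\frac{2\|x_0-q\|}{m_n}+2\eta(q),\qquad\|x_{n+1}-Ux_{n+1}-v\|\le\frac{8\|x_0-q\|}{m_n}+6\eta(q).\tag{3.2}$$

(ii) *If $Z\ne\emptyset$, then $x_n\to P_Zx_0$ strongly. If $N$ is the number of evaluations of $U$ used to obtain $x_{n+1}$, then*

$$\|x_{n+1}-Ux_{n+1}-v\|\le\frac{48\,d(x_0,Z)}N,\qquad\|v_n-v\|=o(1/N).\tag{3.3}$$

(iii) *If $Z=\emptyset$, then $\|x_n\|\to\infty$.*

*Proof.* Fix $q\in K$, and write $\rho=\|x_0-q\|$ and $\eta=\eta(q)$. Lemma 2.2(c) gives

$$\|v_n-v\|\le\frac{\|x_n-q\|}{m_n}+\eta.\tag{3.4}$$

By (2.5), $\|q-Uq-v\|\le\eta$. Hence
$$\|q-(Uq+v_n)\|\le\frac{\|x_n-q\|}{m_n}+2\eta.$$
Lemma 2.3(a), applied to $U+v_n$, now yields

$$\|x_{n+1}-q\|\le\rho+\tfrac12\|x_n-q\|+m_n\eta.\tag{3.5}$$

By induction, $\|x_n-q\|\le2\rho+m_n\eta$ for all $n$. Together with (3.4), this proves the first estimate in (3.2).

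It also gives $\|x_{n+1}-x_0\|\le3\rho+2m_n\eta$. By Lemma 2.3(c),
$$\|x_{n+1}-Ux_{n+1}-v_n\|\le\frac{6\rho}{m_n}+4\eta.$$
Adding the first estimate gives the second. Since $\inf_K\eta=0$, both limits in (i) follow.

Suppose that $Z\neq\emptyset$ and put $p=P_Zx_0$, so that $\eta(p)=0$. Let $\{\bar y_l\}$ be the sequence (1.3) for $U+v$. By Lemma 2.2(a) and Theorem 1.1, $\bar y_l\to p$. Lemma 2.3(b) and (3.4) give
$$\|x_{n+1}-p\|\le\|\bar y_{m_n}-p\|+\frac{m_n}2\|v_n-v\|\le\|\bar y_{m_n}-p\|+\tfrac12\|x_n-p\|.$$
Therefore $x_n\to p$, and then $m_n\|v_n-v\|\to0$ by (3.4). Since $N=3\sum_{k\le n}m_k<6m_n$, we obtain (3.3).

Finally, suppose that $\{x_n\}$ has a bounded subsequence. By (i) and demiclosedness, a weak cluster point lies in $F(U+v)=Z$. This proves (iii). □

**Corollary 3.2.**

(a) *If $\Omega\ne\emptyset$, then (3.1) converges strongly to $P_\Omega x_0$. This applies to the data of Theorem 1.2, with countably many equilibrium problems and without boundedness or coercivity.*

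(b) *Let $H=\mathbb R^d$, and suppose that $K$ is a finite union of closed polyhedra on each of which all the $S_j$ are affine. Then $Z\neq\emptyset$, so (3.1) converges whether or not the system is consistent.*

*Proof.* Part (a) follows from Lemmas 2.1 and 2.2(b). In (b), $M(K)$ is a finite union of closed polyhedra, so it contains an element of least norm. □

*Remark 3.3.* (a) The order $1/N$ of the residual bound is optimal for deterministic methods that evaluate $U$, when the dimension is unrestricted. Park and Ryu [22] prove a worst-case lower bound of order $d(x_0,F(U))/N$ already for $v=0$.

(b) Finitely many of the mappings $S_j$ suffice at each step. Suppose that in round $n$ each value of $U$ has error at most $\varepsilon/m_n^2$, and compare with an exact round started at the same $x_n$. Then $v_n$ changes by at most $\varepsilon/m_n^2$. By the proof of Lemma 2.3(b), $x_{n+1}$ changes by at most $\varepsilon/m_n$. The theorem therefore persists, with $\varepsilon$ added to $\|x_0-q\|$ and to $d(x_0,Z)$. For the weights given after (2.4), truncating $Mx$ after $J$ terms causes an error of at most $2^{-J}(1+2\|x-x_0\|)$.

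(c) Evaluations at distant points cannot be avoided. Let $H=\mathbb R$ and $x_0=0$. A method that evaluates $Ux=x-1$ only in $[-b,b]$ cannot distinguish it from $U'x=\max\{x-1,-b-1\}$. The required limits are $0$ and $-b-1$.

The shrinking sets of Theorem 1.2 can also be retained. The error in the estimate of $v$ depends on the unknown distance to $Z$, so we carry the squared distance as an additional variable.

**Theorem 3.4.** *Let $\{S_j\}$ be any system with weights satisfying (2.4). In $H\times\mathbb R$, put*
$$(x_1,\tau_1)=(x_0,0),\qquad C_1=\{(z,\tau):z\in K,\ \|z-x_0\|^2\le\tau\},$$
*and define*

$$\begin{gathered}
y_n=Ux_n+\tfrac1n(x_0-U^nx_0),\\
C_{n+1}=\Bigl\{(z,\tau)\in C_n:\|y_n-z\|^2\le\|x_n-z\|^2+\tfrac2n\|x_n-x_0\|^2+\tfrac{10}n\tau\Bigr\},\\
(x_{n+1},\tau_{n+1})=P_{C_{n+1}}(x_0,0).
\end{gathered}\tag{3.6}$$

*This scheme is always well defined. If $Z\neq\emptyset$, then $x_n\to P_Zx_0$ strongly. Otherwise $\tau_n\to\infty$.*

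*Proof.* Each new constraint is affine in $(z,\tau)$, so $C_n$ is closed and convex. It contains $(x_0,\tau)$ for all large $\tau$.

Let $p\in Z$ and $\rho=\|p-x_0\|$. By Lemma 2.2(a) and (c), $\|y_n-p\|\le\|x_n-p\|+2\rho/n$. Hence
$$\|y_n-p\|^2\le\Bigl(1+\frac1n\Bigr)\|x_n-p\|^2+\frac{8\rho^2}n\le\|x_n-p\|^2+\frac2n\|x_n-x_0\|^2+\frac{10}n\rho^2.$$
Thus $(p,\rho^2)\in C_n$ for all $n$.

The numbers $d_n=\|x_n-x_0\|^2+\tau_n^2$ are nondecreasing, and $d_n\le\rho^2+\rho^4$ for every such $p$. If they are unbounded, then $Z=\emptyset$. In that case $\tau_n\to\infty$, because $\|x_n-x_0\|^2\le\tau_n$.

If they are bounded, (2.1) shows that $(x_n,\tau_n)$ is a Cauchy sequence. Let $z=\lim x_n$. Inserting $(x_{n+1},\tau_{n+1})$ in the constraint gives $y_n\to z$. By Theorem 1.3, $z=Uz+v$, so $z\in Z$. Moreover,
$$\|z-x_0\|^2+\|z-x_0\|^4\le\lim d_n\le\|p-x_0\|^2+\|p-x_0\|^4\quad\forall p\in Z.$$
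Hence $z=P_Zx_0$. □

We now give $S_1$ the highest priority, $S_2$ the next, and so on. The *lexicographic solution set* $L$ is defined by

$$L_0=K,\qquad L_j=\mathrm{VI}(L_{j-1},M_j),\qquad L=\bigcap_jL_j.\tag{3.7}$$

If $q\in X\cap F(S_j)$ and $x\in\mathrm{VI}(X,M_j)$, then $\frac12\|M_jx\|^2\le\langle M_jx,x-q\rangle\le0$. Consequently,

$$X\cap F(S_j)\ne\emptyset\quad\Longrightarrow\quad\mathrm{VI}(X,M_j)=X\cap F(S_j).\tag{3.8}$$

Put $\Omega_0=K$ and $\Omega_j=F(S_1)\cap\dots\cap F(S_j)$. The *first conflicting level* is the least $k$ with $\Omega_k=\emptyset$. We set $k=\infty$ if there is none. By (3.8), $L_j=\Omega_j$ for $j<k$.

We say that a nonexpansive mapping $S:K\to K$ has *property* (R) if, for every $p\in K\setminus F(S)$ and every sequence $\{q_n\}\subset K$,

$$q_n-Sq_n\to p-Sp\ \text{ and }\ \langle p-Sp,q_n-p\rangle\to0\quad\Longrightarrow\quad q_n\to p.\tag{R}$$

Nothing is required at fixed points. Strict contractions have this property. So does the projection onto a ball, because a point outside the ball depends continuously on its displacement. The projection onto a line in the plane does not.

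The next scheme is a multiscale form of Browder's regularization [23], in the spirit of [14–16].

**Theorem 3.5.** *Let $\{S_j\}$ be a system with weights satisfying (2.4) and first conflicting level $k$. Assume that $k=\infty$ or that $S_k$ has property* (R). *Put $\alpha_n=(n+1)^{-1/4}$, $\mu_n=1/\log(n+7)$, $x_1=x_0$, and*

$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)\Bigl(x_n-\sum_{j=1}^nw_j\mu_n^{\,j}M_jx_n\Bigr).\tag{3.9}$$

*If $L\neq\emptyset$, then $x_n\to P_Lx_0$ strongly. Otherwise $\|x_n\|\to\infty$. In particular, $x_n\to P_\Omega x_0$ whenever $\Omega\neq\emptyset$. The conclusions persist under errors of norm $o(\alpha_n)$ in (3.9) that keep the iterates in $K$.*

*Proof.* **Step 1: reduction to a regularized path.** Write (3.9) as $x_{n+1}=\Phi_nx_n$. The mapping $\Phi_n$ is a $(1-\alpha_n)$-contraction of $K$. Its fixed point $b_n$ satisfies
$$\|b_n-x_0\|\le\|\Phi_nx_0-x_0\|/\alpha_n=O(n^{1/4}).$$
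Hence $\sum_jw_j\|M_jb_n\|=O(n^{1/4})$.

Since $\mu_n\le\frac12$, we have $|\mu_{n+1}^j-\mu_n^j|\le|\mu_{n+1}-\mu_n|=O(1/n)$ for all $j$. Also $\mu_{n+1}^{n+1}\le2^{-n-1}$ and $|\alpha_{n+1}-\alpha_n|=O(1/n)$. It follows that
$$\|b_{n+1}-b_n\|\le\frac{\|\Phi_{n+1}b_n-\Phi_nb_n\|}{\alpha_{n+1}}=O(n^{-1/2})=o(\alpha_n).$$
Therefore, with or without the errors,
$$\|x_{n+1}-b_{n+1}\|\le(1-\alpha_n)\|x_n-b_n\|+o(\alpha_n).$$
So $x_n-b_n\to0$, and it suffices to study $b_n$. We have $B_nb_n=0$, where $B_n$ is the monotone operator
$$B_n=\epsilon_n(I-x_0)+\sum_{j\le n}w_j\mu_n^jM_j,\qquad\epsilon_n=\frac{\alpha_n}{1-\alpha_n}.$$
Note that $\epsilon_n=o(\mu_n^l)$ for every fixed $l$.

**Step 2: separation of the levels.** Let $l\le k$ be finite and let $q\in\Omega_{l-1}$. Let $\{c_n\}\subset K$ be a bounded sequence, possibly indexed by a subsequence, with $\langle B_nc_n,c_n-q\rangle\le0$. Dividing by $\mu_n^l$ and using (2.2), we obtain
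$$\frac12\sum_{j<l}w_j\mu_n^{j-l}\|M_jc_n\|^2+w_l\langle M_lc_n,c_n-q\rangle\le O(\mu_n+\epsilon_n\mu_n^{-l})\to0.$$
Thus $M_jc_n\to0$ for $j<l$. By demiclosedness, all weak cluster points of $\{c_n\}$ lie in $\Omega_{l-1}$. Moreover,

$$\limsup_n\langle M_lc_n,c_n-q\rangle\le0.\tag{3.10}$$

**Step 3: the case $k=\infty$.** Here $L=\Omega$. By Step 2, the limit of any weakly convergent subsequence of $\{b_n\}$ lies in every $\Omega_l$. Hence $\|b_n\|\to\infty$ if $\Omega=\emptyset$.

Otherwise, let $p=P_\Omega x_0$. From $\langle B_nb_n,b_n-p\rangle=0$ and monotonicity, we get $\langle b_n-x_0,b_n-p\rangle\le0$. That is,
$$\|b_n-p\|^2\le\langle x_0-p,b_n-p\rangle.$$
Thus $\{b_n\}$ is bounded. By (2.1), the right side has nonpositive upper limit, so $b_n\to p$.

**Step 4: the case $k<\infty$.** Suppose that a subsequence of $\{b_n\}$ converges weakly to $z$. By Step 2, $z\in\Omega_{k-1}$. By (3.10) and monotonicity, $\langle M_kq,z-q\rangle\le0$ for all $q\in\Omega_{k-1}$. Minty's lemma gives $z\in L_k$. Hence $\|b_n\|\to\infty$ if $L_k=\emptyset$.

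Now let $p\in L_k$. Then $p\notin F(S_k)$, because $\Omega_k=\emptyset$. Put
$$c_n=p+\frac{b_n-p}{\max\{1,\|b_n-p\|\}}.$$
This sequence is bounded. Monotonicity of $B_n$ on the segment $[p,b_n]$ gives $\langle B_nc_n,c_n-p\rangle\le0$, so Step 2 applies with $l=k$.

Since $p\in\mathrm{VI}(\Omega_{k-1},M_k)$, we obtain $\liminf\langle M_kp,c_n-p\rangle\ge0$. On the other hand, (2.2) and (3.10) give
$$\limsup_n\Bigl(\langle M_kp,c_n-p\rangle+\tfrac12\|M_kc_n-M_kp\|^2\Bigr)\le0.$$
Both terms therefore tend to zero. By (R), $c_n\to p$, and so $b_n\to p$. Since $p\in L_k$ was arbitrary, $L=L_k=\{p\}$. □

We next show that (R) is forced by the problem itself. Fix $S$, and regard the constraints of higher priority as data. A *method* is a sequence of maps $\Psi_n$ that assign a point of $H$ to each datum. We consider two classes.

- A *finitely determined method* takes a sequence $\{T_i\}$ of nonexpansive self-mappings of $K$. For each datum and each $n$, there is an $N$ such that $\Psi_n$ has the same value on all data with the same $T_1,\dots,T_N$. This includes every deterministic procedure that makes finitely many evaluations per step.
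- A *continuous method* takes one nonexpansive $T:K\to K$, and each $\Psi_n(T)$ is continuous with respect to uniform convergence of $T$ on bounded sets. This includes Halpern, Mann and viscosity iterations with arbitrary prescribed parameters.

The proof below uses a diagonal argument of a kind familiar from the theory of iterated limits of algorithms [24]. Convex hulls of alternating points were used for a different counterexample in [25].

**Theorem 3.6.** *For a nonexpansive mapping $S:K\to K$, the following statements are equivalent.*

(i) *$S$ has property* (R).

(ii) *Some finitely determined method converges strongly to a point of $\mathrm{VI}(\bigcap_iF(T_i),I-S)$ for all data for which this set is nonempty.*

(iii) *Some continuous method converges strongly to a point of $\mathrm{VI}(F(T),I-S)$ for all data for which this set is nonempty.*

*When these statements hold, the methods can be chosen to converge to the solution nearest to $x_0$.*

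*Proof.* **Step 1: sufficiency.** Assume (i). For (iii), apply Theorem 3.5 to the system $T,S,I,I,\dots$ with $w_j=2^{-j}$. If $\mathrm{VI}(F(T),I-S)$ is nonempty, it equals $L$, and $k\in\{2,\infty\}$. Each iterate depends continuously on $T$.

For (ii), do the same with
$$T=I-\sum_i\frac{2^{-i}}{1+\|x_0-T_ix_0\|}(I-T_i),$$
but truncate this series after $n$ terms at step $n$. By Lemma 2.2(b), $F(T)=\bigcap_iF(T_i)$. The truncated step mappings are nonexpansive self-mappings of $K$, and they move $x_0$ by a uniformly bounded amount. Hence $\|x_n-x_0\|=O(n)$, and the truncation error is $O(n2^{-n})=o(\alpha_n)$. Theorem 3.5 applies.

**Step 2: nested sets with oscillating solutions.** Assume that (R) fails for $p$ and $\{q_n\}$. Write $G=I-S$, $a=Gp$ and $\sigma=\|a\|>0$. After passing to a subsequence, there is a $\rho\in(0,\sigma/20]$ with $\|q_n-p\|\ge\rho$ for all $n$.

Let $q_n'=p+t_n(q_n-p)$, where $t_n=\rho/\|q_n-p\|$. Then $\langle a,q'_n-p\rangle\to0$. By (2.2) and monotonicity along the segment,
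$$\tfrac12\|Gq_n'-a\|^2\le t_n\langle Gq_n-a,q_n-p\rangle\le\rho\|Gq_n-a\|\to0.$$

Put $\varepsilon_l=20^{-l}$ for $l\geq1$. For even $l$, let $p_l=p$. For odd $l$, choose $p_l$ among the points $q_n'$ so that
$$\|Gp_l-a\|\le\varepsilon_l\sigma/20,\qquad|\langle a,p_l-p\rangle|\le\varepsilon_l\sigma^2/20.$$
Define
$$z_l=(1-\varepsilon_l)p_l+\varepsilon_lSp\in K,\qquad X_l=\overline{\operatorname{conv}}\{z_j:j\ge l\}.$$
Then $z_l-p=(1-\varepsilon_l)(p_l-p)-\varepsilon_la$ and $\|z_l-p_l\|\le1.05\,\varepsilon_l\sigma$. Consequently,

$$\|z_l-p\|\le\frac\sigma{10},\qquad\|Gz_l-a\|\le3\varepsilon_l\sigma,\qquad0.95\,\varepsilon_l\sigma^2\le\langle a,p-z_l\rangle\le1.05\,\varepsilon_l\sigma^2.\tag{3.11}$$

For $j>l$, we have $\|z_j-z_l\|\le\sigma/5$ and $\langle a,z_j-z_l\rangle\ge0.8\,\varepsilon_l\sigma^2$. Hence
$$\langle Gz_l,z_j-z_l\rangle\ge(0.8-0.6)\,\varepsilon_l\sigma^2\ge\varepsilon_l\sigma\|z_j-z_l\|.$$
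The inequality $\langle Gz_l,x-z_l\rangle\ge\varepsilon_l\sigma\|x-z_l\|$ defines a closed convex set, so it holds for all $x\in X_l$. By monotonicity, $\langle Gx,x-z_l\rangle>0$ for $x\in X_l\setminus\{z_l\}$. Therefore

$$\mathrm{VI}(X_l,G)=\{z_l\}.\tag{3.12}$$

The sequence $\{z_l\}$ does not converge, because $z_{2l}\to p$ and $\|z_{2l+1}-p\|\to\rho$.

The set $X=\bigcap_lX_l$ contains $p$. By (3.11), $\langle a,x-p\rangle\ge-1.05\,\varepsilon_l\sigma^2$ on $X_l$. Thus $p\in\mathrm{VI}(X,G)$.

**Step 3: failure of (ii).** Suppose that $\{\Psi_n\}$ is a method as in (ii), and put $n_0=N_0=0$. At stage $l$, the mappings $T_i$ with $i\le N_{l-1}$ have already been fixed as projections onto sets $X_j$ with $j<l$. Complete this datum provisionally by $T_i=P_{X_l}$ for $i>N_{l-1}$.

The common fixed point set of this datum is $X_l$. By (3.12), there is an $n_l>n_{l-1}$ at which the output is within $1/l$ of $z_l$. Choose $N_l>N_{l-1}$ so that $T_1,\dots,T_{N_l}$ determine this output, and fix these mappings permanently.

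The final datum has common fixed point set $X$, and $\mathrm{VI}(X,G)\neq\emptyset$. For every $l$, its output at time $n_l$ is within $1/l$ of $z_l$. The outputs do not converge, which is a contradiction.

**Step 4: failure of (iii).** Suppose that $\{\Psi_n\}$ is a method as in (iii). We choose positive numbers $\lambda_l,\delta_l$ and times $n_l$ recursively. Put
$$\lambda_l=2^{-l}\min\{1,\delta_1,\dots,\delta_{l-1}\},\qquad T^{(l)}=I-\sum_{j\le l}\lambda_j(I-P_{X_j}).$$
By Lemma 2.2(b), $F(T^{(l)})=X_l$. Choose $n_l>n_{l-1}$ with $\|\Psi_{n_l}(T^{(l)})-z_l\|<1/l$. By continuity, there is a $\delta_l>0$ such that the same inequality holds for every nonexpansive $T:K\to K$ satisfying

$$\|Tx-T^{(l)}x\|\le\delta_l\|x-p\|\quad\forall x\in K.\tag{3.13}$$

Since $\|x-P_{X_j}x\|\le\|x-p\|$, the mapping $T=I-\sum_j\lambda_j(I-P_{X_j})$ satisfies (3.13) for every $l$. Its fixed point set is $X$, yet $\{\Psi_n(T)\}$ does not converge. This is again a contradiction. □

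*Remark 3.7.* The obstruction already occurs in $\mathbb R^2$, with $S$ the projection onto a line. Within these two classes of methods, the weights of Theorem 3.1 therefore cannot be replaced by priorities without some further hypothesis. Theorem 3.6 says nothing about methods outside both classes.

## 4. Applications

We first consider a single equilibrium problem that may have no solution. We seek the smallest constant change of its operator that makes it solvable, together with a solution of the changed problem. Let
$$\delta=\inf\{\|c\|:c\in H,\ \mathrm{GMEP}(\Theta,A-c,\varphi)\ne\emptyset\}.$$
If $K$ is a cone, $\Theta=0$ and $\varphi=0$, this amounts to repairing an infeasible complementarity problem. For the connection between such perturbations and minimal displacement, see [12].

**Theorem 4.1.** *Let $\Theta,\varphi,A$ and $0<r\le2\alpha$ be as in Lemma 2.1, and put $S=T_r^{(\Theta,\varphi)}(I-rA)$. Run (3.1) with $U=SP_K$, and define*
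$$\bar x_n=P_Kx_n,\qquad u_n=S\bar x_n,\qquad c_n=\frac{\bar x_n-u_n}r-A\bar x_n+Au_n.$$
*Then $u_n\in\mathrm{GMEP}(\Theta,A-c_n,\varphi)$ and $\|c_n\|\to\delta$.*

*If the infimum $\delta$ is attained, then $(u_n,c_n)$ converges strongly to a pair $(u,c)$ with $\|c\|=\delta$ and $u\in\mathrm{GMEP}(\Theta,A-c,\varphi)$. In that case, $\|c_n\|-\delta=O(1/N)$ after $N$ evaluations.*

*Proof.* We use the system $S_j=S$ with $w_j=2^{-j}$. For $x\in K$, put $u=Sx$ and define $c$ by $rc=(I-rA)x-(I-rA)u$. Then $u=T_r^{(\Theta,\varphi)}(u-r(Au-c))$, so $u$ solves the problem for $A-c$. Also $r\|c\|\le\|x-Sx\|$.

Conversely, if $u$ solves the problem for $A-c$, nonexpansiveness of the resolvent gives $\|u-Su\|\le r\|c\|$.

Hence $r\delta=\|v\|$, and $\delta$ is attained exactly when $Z\ne\emptyset$. By Lemma 2.2(a),
$$\|v\|\le r\|c_n\|\le\|x_n-Ux_n\|.$$
The assertions now follow from Theorem 3.1 and the continuity of $S$ and $A$. □

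The multiobjective application in [5] requires the objectives to have a common minimizer. For smooth objectives, Theorem 3.5 allows them to conflict.

**Theorem 4.2.** *For $j\ge1$, let $h_j:H\to\mathbb R$ be convex and differentiable with $(1/\gamma_j)$-Lipschitz gradient. Put $L_0=H$ and $L_j=\operatorname{argmin}_{L_{j-1}}h_j$, and suppose that $L=\bigcap_jL_j\neq\emptyset$. If there is a first $k$ for which $h_1,\dots,h_k$ have no common minimizer, assume that $h_k$ is strongly convex or is the squared distance to a closed ball.*

*Then (3.9), with $K=H$, $S_j=I-\gamma_j\nabla h_j$ and weights satisfying (2.4), converges strongly to $P_Lx_0$.*

*Proof.* By the Baillon–Haddad theorem [17], $\nabla h_j$ is $\gamma_j$-inverse-strongly monotone, so $S_j$ is nonexpansive. The first-order optimality condition identifies the sets $L_j$ with those in (3.7).

Under either assumption on $h_k$, the convergence $\nabla h_k(q_n)\to\nabla h_k(p)\ne0$ implies $q_n\to p$. Thus $S_k$ has property (R), and Theorem 3.5 applies. □
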